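# On Multiclass Linear Separability under Linear Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much distortion of the inner products a linearly separable distribution can tolerate when it has more than two classes. For two classes with margin $\gamma$, McVay, Liu and Narayanan showed that every distortion below $\gamma^2$ is harmless. We show that this fails for multiclass problems and determine the limits that replace it. For data in a ball of radius $\rho\gamma$ with arbitrarily many classes, the limit is $\gamma^2\exp(-\Theta(\rho\sqrt{\ln\rho}))$. For $k$ classes and arbitrary radius, it is $\Theta(\gamma^2/\ln k)$. The main proof uses reversible Markov chains to split the class weight vectors into scales, and then carries each scale to the compressed space separately. As an application, we bound the compression length at which one random matrix keeps all sparse large-margin distributions separable, whatever their number of classes.

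## 1 Introduction

In compressed learning, a classifier is trained and used on linear measurements $Qx$ of the data $x$. Balcan, Blum and Vempala [3] explained the success of kernel methods in these terms, using the fact that a large margin survives a random projection. McVay, Liu and Narayanan [12] later isolated a deterministic reason for this. If a binary distribution has margin $\gamma$, and $Q$ changes the inner products on its support by at most $\eta<\gamma^2$, then the compressed distribution is still linearly separable.

The datasets for which compression matters most often have very many classes. The example that motivates [12] has more than $10^5$. The standard linear model for such data has one affine score per class and predicts the class of highest score. The binary theorem shows that every *two* classes can still be separated after compression, but the resulting hyperplanes need not come from a common family of scores. We ask how small the distortion must be for such a family to exist.

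The answer differs sharply from the binary one. No fixed fraction of $\gamma^2$ is enough, since the limit decays like $1/\ln k$ with the number of classes $k$. For bounded data the decay stops at a positive value, independent of both the dimension and $k$. Our main result determines this value up to a constant in the exponent. It is slightly smaller than exponential in the ratio of the radius to the margin.

The closest earlier works on several classes are those of Shi, Shen, Hill and van den Hengel [16] and of Bandeira, Mixon and Recht [4]. Both concern Gaussian matrices, whereas our results concern every matrix of a given distortion. The notions of separation also differ. The work [4] keeps the classes pairwise separated. The work [16] treats a finite sample and assumes a gap between normalized scores. We assume only that the data stay at distance $\gamma$ from the decision boundaries, which is the geometric multiclass margin (see [17]). We know of no earlier distortion limit for this margin. Tools taken from other works are credited where they are used.

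Section 2 sets up the problem and states the results. Section 3 applies them to random sub-Gaussian matrices. Section 4 contains the proofs, with three auxiliary lemmas proved in the appendix.

## 2 Problem setup and main results

Let $\mu$ be a distribution on $\mathbb R^n\times[k]$, where $k\ge2$ and every class has positive probability. Write $\mathcal X_i$ for the support of class $i$, and let $\mathcal X=\bigcup_i\mathcal X_i$. A *linear machine* is a family of scores $f_i(x)=\langle w_i,x\rangle+b_i$, $i\in[k]$.

**Definition 1 (Multiclass margin).** The distribution $\mu$ is *linearly separable with margin* $\gamma>0$ if some linear machine with distinct weight vectors satisfies
$$
f_i(x)-f_j(x)\ge\gamma\|w_i-w_j\|\qquad\text{for all } i\ne j,\ x\in\mathcal X_i. \tag{1}
$$

Thus a perturbation of norm less than $\gamma$ never changes a prediction. For $k=2$ this is the margin used in [12]. Given $Q\in\mathbb R^{m\times n}$, we say that $\mu$ *remains linearly separable under* $Q$ if some linear machine $(f'_i)$ on $\mathbb R^m$ satisfies $f'_i(Qx)-f'_j(Qx)\ge1$ for all $i\neq j$ and $x\in\mathcal X_i$.

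**Definition 2 (Inner-product preservation [12]).** The matrix $Q$ is *$\eta$-inner-product-preserving* over $\mathcal X$ if $|\langle Qx,Qx'\rangle-\langle x,x'\rangle|\le\eta$ for all $x,x'\in\mathcal X$.

We take $\eta>0$ throughout. The main result allows any number of classes.

**Theorem 1.** *There are absolute constants $c,C,\rho_0>0$ such that the following hold whenever $\rho=R/\gamma\ge\rho_0$.*

*(i) Let $\mu$ be linearly separable with margin $\gamma$, with $\|x\|\le R$ on $\mathcal X$. If $Q$ is $\eta$-inner-product-preserving over $\mathcal X$ and*
$$\eta\le\gamma^2\exp\big(-C\rho\sqrt{\ln\rho}\big),$$
*then $\mu$ remains linearly separable under $Q$.*

*(ii) The conclusion of (i) fails for some finitely supported $\mu$ and some $Q$ with $m<n$ when*
$$\eta=\gamma^2\exp\big(-c\rho\sqrt{\ln\rho}\big).$$

Part (i) also covers $\rho<\rho_0$, by enlarging $R$. The second result allows any radius.

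**Theorem 2.** *(i) Let $\mu$ have $k$ classes and be linearly separable with margin $\gamma$. If $Q$ is $\eta$-inner-product-preserving over $\mathcal X$ and $\eta<\gamma^2/(2\ln k)$, then $\mu$ remains linearly separable under $Q$, with margin $\sqrt{\gamma^2-2\eta\ln k}$.*

*(ii) For every integer $L\ge1$ and every $\eta>2\gamma^2/L$, some finitely supported distribution with margin $\gamma$ and at most $4^{L+1}$ classes loses its linear separability under an $\eta$-inner-product-preserving matrix with $m<n$.*

When $\eta<\gamma^2$, every two classes in these counterexamples remain separable by [12]. The loss of separability is therefore a joint effect of many classes. We do not determine the limit when $k$ and $\rho$ are both constrained.

The difficulty in Theorem 1(i) is that the distances $\|w_i-w_j\|$ may range over arbitrarily many scales. Each score difference has to be reproduced after compression with an error proportional to its own scale. The following proposition achieves this.

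**Proposition 1 (Existence of a compatible machine).** *Under the assumptions of Theorem 1(i), let $(w_i,b_i)$ satisfy (1). Then there are $w'_1,\dots,w'_k\in\mathbb R^m$ such that*
$$
\big|\langle w_i'-w_j',Qx\rangle-\langle w_i-w_j,x\rangle\big|\le\frac\gamma2\|w_i-w_j\|\qquad\text{for all } i,j\in[k],\ x\in\mathcal X .
$$

Proposition 1 is proved in Section 4.1, and the two theorems in Sections 4.2 and 4.3.

## 3 Bounds on the compression length for multiclass problems

We use two known facts about the restricted isometry constant $\delta_{2s}$. First, a matrix is $\delta_{2s}R^2$-inner-product-preserving over the $s$-sparse vectors of norm at most $R$ [12, Proposition 2]. Second, if $Q$ has independent isotropic sub-Gaussian rows and $m\ge K\delta^{-2}(s\ln(en/s)+\ln(2/\varepsilon))$, then $Q/\sqrt m$ has $\delta_{2s}\le\delta$ with probability at least $1-\varepsilon$ [8, Theorem 9.6]. Here $K$ depends only on a bound for the sub-Gaussian norms of the rows. Together with Theorems 1 and 2, these facts give the following.

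**Theorem 3.** *Let $Q$ be such a random matrix, let $\rho=R/\gamma\ge\rho_0$, and let $2\le k\le\infty$. Suppose that*
$$
m\ge K\rho^4\min\Big\{16\ln^2k,\ e^{2C\rho\sqrt{\ln\rho}}\Big\}\Big(s\ln\frac{en}{s}+\ln\frac2\varepsilon\Big).
$$
*Then, with probability at least $1-\varepsilon$, the matrix $Q/\sqrt m$ simultaneously preserves the linear separability of all distributions with margin $\gamma$ and at most $k$ classes that are supported on $s$-sparse vectors of norm at most $R$.*

In particular, for fixed $\rho$, a length of $O(s\ln(en/s))$ serves every finite number of classes, even if the classes are chosen after the matrix. We do not claim that the dependence of this length on $\rho$ is optimal.

## 4 Proofs

We rescale the data so that $\gamma=1$ and $R=\rho$. In Sections 4.1 and 4.2, $\rho$ is at least a sufficiently large absolute constant. The symbols $\mathbf e_a$ denote orthonormal vectors, and $|\Pi|$ denotes the entrywise absolute value of a matrix $\Pi$.

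### 4.1 Proof of Proposition 1

The proof rests on a sequence of lemmas. The first is a standard minimax statement.

**Lemma 1 (Averaging).** *Let $g_1,\dots,g_N$ be real convex functions on a Euclidean space, each bounded below, whose maximum tends to infinity at infinity. Suppose that for all positive weights $c_a$ there is a point where $\sum_ac_ag_a\le0$. Then there is a point where $g_a\le0$ for all $a$.*

*Proof:* See Appendix A.1.

The next lemma solves the averaged problems that arise when vectors are moved to the compressed space. A matrix $M\in\mathbb R^{N\times k}$ acts on a tuple $v=(v_1,\dots,v_k)$ of vectors by $(Mv)_a=\sum_iM_{ai}v_i$, and $\|Mv\|^2=\sum_a\|(Mv)_a\|^2$.

**Lemma 2 (Transfer on average).** *Let $Q$ be $\eta$-inner-product-preserving over $\mathcal X$. Let $\Pi$ be the orthogonal projection onto the column space of $M$, and let $\Pi_S$ be its principal submatrix on $S\subseteq[N]$. Let $x_a\in\mathcal X$ for $a\in S$, and let $\kappa>0$ satisfy $\kappa\ge\eta\,\||\Pi_S|\|$. Then for every $v\in(\mathbb R^n)^k$ there is $v'\in(\mathbb R^m)^k$ with*
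$$
\|Mv'\|^2+\frac1\kappa\sum_{a\in S}\big(\langle (Mv')_a,Qx_a\rangle-\langle(Mv)_a,x_a\rangle\big)^2\le\|Mv\|^2 .
$$

*Proof:* Let $U$ be the column space of $M$. Define $F:U\otimes\mathbb R^n\to\mathbb R^S$ by $(Fy)_a=\langle y_a,x_a\rangle$. Define $F'$ on $U\otimes\mathbb R^m$ in the same way, with $Qx_a$ in place of $x_a$. The entries of $FF^*$ are $\Pi_{ab}\langle x_a,x_b\rangle$, and similarly for $F'$. Hence $FF^*-F'F'^*$ is dominated entrywise in absolute value by $\eta|\Pi_S|$, and so
$$FF^*\preceq F'F'^*+\kappa I=GG^*,\qquad\text{where } G(y',r):=F'y'+\sqrt\kappa\,r .$$
As in Douglas's factorization lemma [6], put $(y',r)=G^*(GG^*)^{-1}F(Mv)$. Then $F'y'+\sqrt\kappa\, r=F(Mv)$. Also $\|y'\|^2+\|r\|^2\le\|Mv\|^2$, because $\|(GG^*)^{-1/2}F\|\le1$. Finally, choose $v'$ with $Mv'=y'$. ∎

**Lemma 3 (Transfer of one scale).** *Let $Q$ be $\eta$-inner-product-preserving over $\mathcal X$. For any $v_1,\dots,v_k\in\mathbb R^n$ there are $v'_1,\dots,v'_k\in\mathbb R^m$ such that, for all $i,j$ and all $x\in\mathcal X$,*
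$$\|v'_i-v'_j\|\le\|v_i-v_j\|\qquad\text{and}\qquad|\langle v_i',Qx\rangle-\langle v_i,x\rangle|\le\sqrt\eta\,\|v_i\|.$$

*Proof:* We impose the convex constraints
$$\|v_i'-v_j'\|^2\le\|v_i-v_j\|^2,\qquad \|v_i'\|^2+\eta^{-1}\big(\langle v_i',Qx\rangle-\langle v_i,x\rangle\big)^2\le\|v_i\|^2 .$$
By compactness, it suffices to treat finitely many $x$. Give the constraints positive weights $c_{ij}$ and $c_{ix}$. Let $M$ have the rows $\sqrt{c_{ij}}(\mathbf e_i-\mathbf e_j)^\top$ and $\sqrt{c_{ix}}\,\mathbf e_i^\top$, and let $S$ consist of the rows of the second kind.

The matrix $M^\top M$ is strictly diagonally dominant and has nonpositive off-diagonal entries. By the Neumann series, its inverse is entrywise nonnegative. Since $\Pi=M(M^\top M)^{-1}M^\top$, we get $|\Pi_S|=\Pi_S$, which has norm at most $1$. Lemma 2 with $\kappa=\eta$ satisfies the weighted sum of the constraints, and Lemma 1 finishes the proof. ∎

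We now use the margin. Choose $x_i\in\mathcal X_i$ for each class. Adding two instances of (1) gives
$$
\langle x_i-x_j,w_i-w_j\rangle\ge2\|w_i-w_j\|\qquad\text{for all } i,j. \tag{2}
$$
For $r>0$, let
$$\mathcal K_i(r)=\operatorname{co}\{x_l:\|w_l-w_i\|\le r\},\qquad \omega_i(r)=\min_{x\in\mathcal K_i(r)}\|x\|^2 .$$
The function $\omega_i$ is nonincreasing and takes values in $[0,\rho^2]$. The next lemma shows that nearby weight vectors can be pulled together across any range of scales over which $\omega$ changes little. Its passage to reversible Markov chains by duality follows Ball [2]. Its moment estimates use the forward–backward martingale decomposition of Lyons and Zheng [11], as in [13].

**Lemma 4 (Contraction).** *There is an absolute constant $A$ with the following property. Let $D\ge\rho^5$ and $r>0$, and let $p_1,\dots,p_k$ satisfy $\|p_i-w_i\|\le r$. Put*
$$q_i=\frac1{16}+A\,\frac{\omega_i(r)-\omega_i(Dr)}{\ln^2D}.$$
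*Then there are $u_1,\dots,u_k$ with $\|u_i-w_i\|\le Dr$ and*
$$
\|u_i-u_j\|^2\le\big(q_i+q_j+A\cdot\mathbf 1[\|p_i-p_j\|>3r]\big)\,\|p_i-p_j\|^2\qquad\text{for all } i,j. \tag{3}
$$

*Proof:* Set $c_0=1/(256\sqrt{31})$ and $A=256/c_0^2$. Rescale $w$ and $p$ so that $r=1$, and write $d_{ij}=\|p_i-p_j\|$. Call a pair *long* if $d_{ij}>3$, and *short* otherwise. In addition to (3), we impose $\|u_i-p_i\|^2/(16D)\le q_i$. Since $q_i\le1+A\rho^2$ and $\rho$ is large, this implies $\|u_i-w_i\|\le D$.

Give these additional constraints positive weights $\nu_i$, and give the constraints (3) positive weights $c_{ij}=c_{ji}$. Normalize the weights so that the numbers
$$\pi_i=\nu_i+\sum_{j\ne i}c_{ij}d_{ij}^2$$
sum to $1$. Define
$$
\mathcal E(u)=\sum_{i<j}c_{ij}\|u_i-u_j\|^2,\qquad \beta=\sum_{i<j\text{ long}}c_{ij}d_{ij}^2,\qquad \Omega=\sum_i\pi_i\big(\omega_i(1)-\omega_i(D)\big).
$$
Note that $\mathcal E(p)\le1/2$. By Lemma 1, it suffices to find $u$ with
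$$
\frac{\|u-p\|_\pi^2}{16D}+\mathcal E(u)\le\frac1{16}+\frac{A\,\Omega}{\ln^2D}+A\beta, \tag{4}
$$
where the subscript $\pi$ refers to $L^2(\pi;\mathbb R^n)$.

Let $(X_t)$ be the continuous-time Markov chain on $[k]$ that starts from $\pi$ and jumps from $i$ to $j$ at rate $c_{ij}/\pi_i$. It is stationary and reversible. Write its semigroup as $P_t=e^{-t\mathcal L}$, so that $\mathcal E(u)=\langle u,\mathcal Lu\rangle_\pi$. We take $u=P_Dp$.

Since $(1-e^{-y})^2\le y$ for $y\ge0$, the first term of (4) is at most $1/32$. Also $\mathcal E(u)\le\mathcal E(p)\le1/2$. Thus (4) holds if $\mathcal E(u)\le1/32$ or if $\beta\ge1/128$. Assume that neither is the case. It then suffices to prove
$$
\Omega\ge\frac{c_0^2}{512}\ln^2D. \tag{5}
$$

*Step 1: the chain moves far.* Let $Y_t=p_{X_t}-p_{X_0}$, where $1\le t\le D$. For $\lambda\ge0$ we have $t\lambda e^{-2D\lambda}\le1-e^{-t\lambda}\le t\lambda$. Applying this to $\mathbb E\|Y_t\|^2=2\langle p,(I-P_t)p\rangle_\pi$ gives
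$$
t/16\le2t\,\mathcal E(u)\le\mathbb E\|Y_t\|^2\le2t\,\mathcal E(p)\le t. \tag{6}
$$

Write $Y_t=Y_t^{\rm sh}+Y_t^{\rm lo}$, where the two terms sum the increments of $p$ over short and long jumps. Let $Z_t$ be either term. There is a function $\phi$ on $[k]$, the drift, such that $M_t=Z_t-\int_0^t\phi(X_{t'})\,dt'$ is a martingale. Reversing the path on $[0,t]$ preserves its law and the integral, and changes the sign of $Z_t$. So $2Z_t$ is a difference of two variables distributed as $M_t$. Consequently $\|Z_t\|_{L^a}\le\|M_t\|_{L^a}$ for every $a\ge1$.

For the long jumps, $\mathbb E\|M_t\|^2=2t\beta\le t/64$. By (6), $\|Y_t^{\rm lo}\|_{L^2}\le\frac12\|Y_t\|_{L^2}$.

The short jumps have length at most $3$, and $\sum_j(c_{ij}/\pi_i)d_{ij}^2\le1$ in every state. In particular $\mathbb E\|M_t\|^2\le t$. Combining Dynkin's formula with the inequality
$$\|y+z\|^4-\|y\|^4-4\|y\|^2\langle y,z\rangle\le8\|y\|^2\|z\|^2+3\|z\|^4$$
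gives $\frac{d}{dt}\mathbb E\|M_t\|^4\le8t+27$. Hence $\mathbb E\|Y_t^{\rm sh}\|^4\le31t^2$ for $t\ge1$.

By Hölder's inequality,
$$
\|Y_t\|_{L^2}^2=\mathbb E\langle Y_t,Y_t^{\rm sh}\rangle+\mathbb E\langle Y_t,Y_t^{\rm lo}\rangle
\le\|Y_t\|_{L^1}^{1/2}\|Y_t\|_{L^2}^{1/2}\|Y_t^{\rm sh}\|_{L^4}+\tfrac12\|Y_t\|_{L^2}^2 .
$$
Rearranging and using (6), we obtain
$$
\mathbb E\|Y_t\|\ge\frac{\|Y_t\|_{L^2}^3}{4\|Y_t^{\rm sh}\|_{L^4}^2}\ge c_0\sqrt t. \tag{7}
$$

*Step 2: the data vary along the chain.* Let $\xi_i$ be the point of least norm in $\mathcal K_i(1)$. If $\|w_l-w_i\|\le1$ and $\|w_{l'}-w_j\|\le1$, then $w_l-w_{l'}$ is within distance $4$ of $p_i-p_j$. By (2),
$$\langle x_l-x_{l'},p_i-p_j\rangle\ge2d_{ij}-8-8\rho\ge 2d_{ij}-16\rho.$$
Taking convex combinations gives the same bound for $\langle\xi_i-\xi_j,p_i-p_j\rangle$. For $\sqrt D\le t\le D$ we have $\sqrt t\ge\rho^{5/4}$, so (7) yields
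$$
2\langle\xi,(I-P_t)p\rangle_\pi=\mathbb E\langle\xi_{X_t}-\xi_{X_0},Y_t\rangle\ge2c_0\sqrt t-16\rho\ge c_0\sqrt t .
$$
Integrating against $t^{-3/2}\,dt$ gives
$$
\frac{c_0}4\ln D\le\langle\xi,\varphi(\mathcal L)p\rangle_\pi,\qquad\text{where }\varphi(\lambda)=\int_{\sqrt D}^D(1-e^{-t\lambda})\,t^{-3/2}\,dt .
$$
From $1-e^{-t\lambda}\le\min\{1,t\lambda\}$ we get $\varphi(\lambda)\le\min\{4\sqrt\lambda,\,2\lambda\sqrt D\}$. Therefore $\varphi(\lambda)^2\le32\lambda(1-e^{-2D\lambda})$. The Cauchy–Schwarz inequality in an eigenbasis of $\mathcal L$, together with $\mathcal E(p)\le 1/2$, now gives
$$
\frac{c_0^2}{16}\ln^2D\le16\big(\|\xi\|_\pi^2-\|P_D\xi\|_\pi^2\big). \tag{8}
$$

*Step 3: this variation lowers $\omega$.* Let $\zeta_i$ be the point of least norm in $\mathcal K_i(D)$. If $d_{ij}\le D-3$, then $\xi_j\in\mathcal K_i(D)$, and so $\langle\xi_j,\zeta_i\rangle\ge\omega_i(D)$. For every other $j$ we still have $\langle\xi_j,\zeta_i\rangle\ge\omega_i(D)-2\rho^2$. It follows that
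$$
\|P_D\xi\|_\pi^2\ge2\langle P_D\xi,\zeta\rangle_\pi-\|\zeta\|_\pi^2\ge\sum_i\pi_i\omega_i(D)-4\rho^2\,\mathbb P[\|Y_D\|>D-3].
$$
By (6), the subtracted term is at most $4\rho^2D/(D-3)^2\le1$. Since $\|\xi\|_\pi^2=\sum_i\pi_i\omega_i(1)$, inequality (8) gives $\Omega+1\ge c_0^2\ln^2D/256$. For large $\rho$, this implies (5). ∎

It remains to combine the scales. Set
$$J=\lceil3\log_2\rho\rceil,\qquad\ln D=4\rho\sqrt{A/J}.$$
Then $D\ge\rho^5$ and $2A\rho^2/\ln^2D=J/8$. Rescale the machine so that $\|w_i-w_j\|>1$ for all $i\ne j$. Start with $p^0=w$, and obtain $p^{s+1}$ from $p^s$ by Lemma 4 with $r=D^s$. Thus $\|p_i^s-w_i\|\le D^s$ for all $s\ge0$.

Fix $i\ne j$. Write $d=\|w_i-w_j\|$ and $d_s=\|p_i^s-p_j^s\|$, and choose $a\ge1$ with $D^{a-1}<d\le D^a$. Then $d_{a-1}\le3d$, so (3) gives
$$d_a\le3d\sqrt{1/8+J/8+A}\le\rho d.$$
For $s\ge a$ we have $d_s\le3D^s$, so the indicator in (3) vanishes. The decrements of $\omega_i$ and $\omega_j$ telescope. Hence the factors $q_i+q_j$ in any $N$ consecutive steps sum to at most $N/8+J/8$. By the inequality of arithmetic and geometric means,
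$$
d_{a+N}\le2^{-N}\rho d\qquad\text{for all } N\ge J. \tag{9}
$$

Let $v_i^s=p_i^s-p_i^{s+1}$. Then $\|v_i^s\|\le2D^{s+1}$ and $\|v_i^s-v_j^s\|\le d_s+d_{s+1}$. By (9), the series $\sum_s(v_i^s-v_j^s)$ converges absolutely to $w_i-w_j$. Let $\tilde v^s$ be the tuple that Lemma 3 assigns to $v^s$, and define
$$w_i'=\sum_{s\ge0}(\tilde v_i^s-\tilde v_1^s).$$
This series also converges absolutely, because Lemma 3 does not increase distances.

For $x\in\mathcal X$, consider the error at scale $s$,
$$\big|\langle\tilde v_i^s-\tilde v_j^s,Qx\rangle-\langle v_i^s-v_j^s,x\rangle\big|.$$
By Lemma 3, it is at most $4\sqrt\eta\,D^{s+1}$. It is also at most $3\rho(d_s+d_{s+1})$, because $\|x\|\le\rho$ and $\|Qx\|\le\sqrt{\rho^2+\eta}\le2\rho$. Use the first bound for $s<a+J$, and the second bound with (9) for $s\ge a+J$. The total error is at most
$$
8\sqrt\eta\,D^{a+J}+9\rho^22^{-J}d\le\Big(8\sqrt\eta\,D^{J+1}+\frac9\rho\Big)d .
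$$
Since $(J+1)\ln D=O(\rho\sqrt{\ln\rho})$, this is at most $d/2$ when $C$ is large enough. This proves Proposition 1. ∎

### 4.2 Proof of Theorem 1

For part (i), take the weights $w_i'$ of Proposition 1 and keep the biases $b_i$. By (1), for $x\in\mathcal X_i$ and $j\ne i$,
$$f_i'(Qx)-f_j'(Qx)\ge\tfrac12\|w_i-w_j\|.$$
There are finitely many pairs, so rescaling the machine makes all these gaps at least $1$.

For part (ii), we build the classes from a graph. A family of vectors indexed by the edges of an oriented graph is a *circulation* if, at each vertex, the incoming and outgoing vectors have equal sums.

**Lemma 5 (Circulations destroy separability).** *Let $(V,E)$ be a finite simple oriented graph with $E\neq\emptyset$. Suppose that its edges carry vectors $y_e,\theta_e,\theta_e'$ with the following properties.*

- *There is a linear machine with classes $V$ that, for every $e=(i,j)$, assigns $(y_e,\theta_e)$ to $i$ and $(y_e,-\theta_e)$ to $j$, with margin greater than $1$.*
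- *The family $(\theta'_e)$ is a circulation, and $|\langle\theta_e',\theta_f'\rangle-\langle\theta_e,\theta_f\rangle|<\eta$ for all $e,f\in E$.*

*Then some finitely supported distribution with at most $4|V|$ classes, margin $1$, and squared radius at most $5+\max_e(\|y_e\|^2+\|\theta_e\|^2)$ loses its linear separability under an $\eta$-inner-product-preserving matrix with $m<n$.*

*Proof:* Discard isolated vertices. Give each vertex $i$ its own plane, with different planes orthogonal. In that plane, let $g_i(\alpha)$, $\alpha\in\mathbb Z_4$, be the corners in cyclic order of a square of side $2$ centered at the origin. For $e=(i,j)$ and $\alpha,\beta\in\mathbb Z_4$, put
$$
\begin{aligned}
x_{e\alpha\beta}&=\big(y_e,\ (-1)^{\alpha+\beta}\theta_e,\ g_i(\alpha)+g_j(\beta),\ \delta\,\mathbf e_{e\alpha\beta}\big),\\
z_{e\alpha\beta}&=\big(y_e,\ (-1)^{\alpha+\beta}\theta'_e,\ g_i(\alpha)+g_j(\beta)\big),
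\end{aligned}
$$
where $0<\delta\le1$. Label $x_{e\alpha\beta}$ by $(i,\alpha)$ if $\alpha+\beta$ is even, and by $(j,\beta)$ otherwise. Take the uniform distribution on these labeled points. Its radius is as stated.

The last coordinates make the points $x_{e\alpha\beta}$ linearly independent, so some linear map $Q$ sends them to the points $z_{e\alpha\beta}$. For small $\delta$, it is $\eta$-inner-product-preserving. The images are linearly dependent, since $z_{e00}+z_{e22}=z_{e02}+z_{e20}$. Taking their span as the target space gives $m<n$.

To check the margin, let $(w_i,b_i)$ be the given machine. Give class $(i,\alpha)$ the weight $(w_i,\epsilon g_i(\alpha),0)$ and the bias $b_i$. Between classes at different vertices, the margin exceeds $1$ when $\epsilon>0$ is small. Between $(i,\alpha)$ and $(i,\alpha')$, it equals $\frac12\|g_i(\alpha)-g_i(\alpha')\|\ge1$.

Suppose that affine scores $f'_{i\alpha}$ separate the compressed points. Then
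$$
\sum_{e=(i,j)}\ \sum_{\alpha,\beta}(-1)^{\alpha+\beta}\big(f'_{i\alpha}(z_{e\alpha\beta})-f'_{j\beta}(z_{e\alpha\beta})\big)>0. \tag{10}
$$
Let $t_{i\alpha}$ be the second block of the weight vector of $f'_{i\alpha}$, and let $t_i=\sum_\alpha t_{i\alpha}$. We have $\sum_\beta(-1)^\beta=0$ and $\sum_\beta(-1)^\beta g_j(\beta)=0$, and likewise for $\alpha$. Hence the left side of (10) equals $4\sum_{e=(i,j)}\langle t_i-t_j,\theta_e'\rangle$. This is zero because $(\theta'_e)$ is a circulation, a contradiction. ∎

We apply Lemma 5 to the following graph. Here $\Pi$ is the orthogonal projection onto the column space of the signed edge–vertex incidence matrix, and $H$ is the Hamming distance.

**Lemma 6 (A subgraph of the cube).** *For every integer $T\ge2$, some finite hypercube has a subgraph with at least one edge such that distinct edges in the same direction are at Hamming distance at least $T^2$, and $|\Pi_{ef}|<1/T$ for all edges $e,f$.*

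*Proof:* See Appendix A.2.

Set
$$\tau=\frac{\rho}{20\sqrt{\ln\rho}},\qquad L=\Big\lfloor\frac\tau2\ln\rho\Big\rfloor,\qquad T=4^L,\qquad q=e^{-1/T},$$
so that $\tau\ge4$ and $e^{2L/\tau}\le\rho$. Take the graph of Lemma 6, with any orientation. For $0\le s\le L$, choose unit vectors $\psi_s(i)$ with
$$\langle\psi_s(i),\psi_s(l)\rangle=\exp(-H(i,l)/4^s).$$
These exist as tensor products of planar unit vectors, one for each coordinate of the cube. Let $h_i=\psi_L(i)/\sqrt{2(1-q)}$. Take all biases to be zero, and for a vertex $i$ and an edge $e=(i,j)$ define
$$
\begin{aligned}
w_i&=\Big(\big(\tau^{-1/2}e^{-s/\tau}2^s\psi_s(i)\big)_{s=0}^L,\ e^{-L/\tau}h_i\Big), &
y_e&=7\sqrt\tau\,\big(\psi_s(i)+\psi_s(j)\big)_{s=0}^L,\\
\theta_e&=4e^{L/\tau}(h_i-h_j), &
\theta'_e&=4e^{L/\tau}(I-\Pi)\mathbf e_e .
\end{aligned}
$$

*Distortion.* The family $(\theta_e')$ is a circulation, because $I-\Pi$ annihilates the columns of the incidence matrix. The vectors $(I-\Pi)\mathbf e_e$ have Gram matrix $I-\Pi$, whose entries differ from those of $I$ by less than $1/T$.

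The vectors $h_i-h_j$ along edges have norm $1$. Consider two distinct edges at distance $H_0$. If their directions differ, the four distances between their endpoints are $H_0,H_0+1,H_0+1,H_0+2$, and the inner product of their vectors is $\pm q^{H_0}(1-q)/2$. If their directions agree, the inner product is $\pm q^{H_0}$ with $H_0\ge T^2$. In both cases its absolute value is at most $1/T$. Therefore
$$|\langle\theta_e',\theta_f'\rangle-\langle\theta_e,\theta_f\rangle|<32\rho\,4^{-L}\le\exp\big(-c\rho\sqrt{\ln\rho}\big).$$

*Margin.* By symmetry, it suffices to consider the point $(y_e,\theta_e)$ for $e=(i,j)$, and a competing class $l\ne i$. Define the integer $\sigma\in[0,L]$ by $4^\sigma\le\min\{H(i,l),T\}<4^{\sigma+1}$, and put $\Lambda=e^{-\sigma/\tau}2^\sigma$. We have
$$\|\psi_s(i)-\psi_s(l)\|^2\le2\min\{1,H(i,l)/4^s\},\qquad\|h_i-h_l\|^2\le2\min\{H(i,l),T\}.$$
Consequently,
$$
\|w_i-w_l\|^2\le\frac2\tau\sum_{s\le\sigma}e^{-2s/\tau}4^s+\frac{2\cdot4^{\sigma+1}}\tau\sum_{s>\sigma}e^{-2s/\tau}+8\Lambda^2\le(1+4+8)\Lambda^2<(4\Lambda)^2 .
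$$
It thus suffices to show that the score of $i$ exceeds that of $l$ by at least $4\Lambda$.

If $l=j$, then $y_e$ contributes $0$ to this gap and $\theta_e$ contributes $4=4\Lambda$. If $l\ne j$, then $H(j,l)\ge1$, and $y_e$ contributes
$$
7\sum_{s=0}^Le^{-s/\tau}2^s\Big(1-e^{-H(i,l)/4^s}+e^{-1/4^s}-e^{-H(j,l)/4^s}\Big)\ge7(1-e^{-1})\Lambda>4\Lambda .
$$
Here all terms are nonnegative, and we kept only $s=\sigma$. Since $|H(i,l)-H(j,l)|=1$, the contribution of $\theta_e$ is
$$2\Big(1-\frac{q^{H(i,l)}-q^{H(j,l)}}{1-q}\Big)\ge0 .$$

*Radius.* For large $\rho$,
$$5+\|y_e\|^2+\|\theta_e\|^2\le5+196\tau(L+1)+16\rho\le5+0.49\rho^2+16\rho\le\rho^2 .$$

Lemma 5 now gives part (ii). ∎

### 4.3 Proof of Theorem 2

Part (i) combines Lemma 2 with a theorem of Gurel-Gurevich, Nachmias and Sachdeva [9], which sharpens an $O(\ln^2k)$ bound of Schild, Rao and Srivastava [15].

**Lemma 7 (Localization of electrical flows [9]).** *Let $M$ have one row $\sqrt{c_e}(\mathbf e_i-\mathbf e_j)^\top$, with $c_e>0$, for each edge $e=(i,j)$ of a connected multigraph on $k\ge 2$ vertices. The orthogonal projection $\Pi$ onto its column space satisfies $\||\Pi|\|\le2\ln k$.*

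*Proof:* The argument of [9] is recalled in Appendix A.3.

Let $\kappa=2\eta\ln k<1$. We look for $w'$ with $w_1'=0$ such that, for all $i<j$ and $x\in\mathcal X$,
$$
\|w_i'-w_j'\|^2+\kappa^{-1}\big(\langle w_i'-w_j',Qx\rangle-\langle w_i-w_j,x\rangle\big)^2\le\|w_i-w_j\|^2 .
$$
For finitely many $x$, every positively weighted sum of these constraints can be satisfied by Lemmas 2 and 7, with $S$ the set of all rows. By Lemma 1 and compactness, all the constraints can be satisfied at once.

Keep the original biases, and write $d=\|w_i-w_j\|$ and $d'=\|w_i'-w_j'\|$. For $x\in\mathcal X_i$,
$$f'_i(Qx)-f'_j(Qx)\ge d-\sqrt{\kappa(d^2-d'^2)}.$$
The right side is at least $(1-\sqrt\kappa)d>0$. This gives separability and forces the $w'_i$ to be distinct. By the Cauchy–Schwarz inequality, the right side is also at least $\sqrt{1-\kappa}\,d'$, which is the stated margin.

For part (ii) we use the diamond graphs (see [10]), together with the Haar-type description of their cycle and cut spaces [5]. Begin with one oriented edge, with $h=0$ at both ends and $\theta=\theta'=0$ on the edge. In each of $L$ steps, replace every edge $f=(i,j)$ by two paths $i\to v_\alpha\to j$, $\alpha=\pm1$. Denote the first and second edges of path $\alpha$ by $(f,\alpha,+1)$ and $(f,\alpha,-1)$. Using a new orthonormal direction $\mathbf e_f$ for each replaced edge, set
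$$
\theta_{(f,\alpha,\beta)}=\theta_f+\beta\,\mathbf e_f,\qquad\theta'_{(f,\alpha,\beta)}=\theta'_f+\alpha\,\mathbf e_f .
$$
Give the new vertices $v_{\pm1}$ the value $h_i+h_j-\mathbf e_f$, and then double $h$ at all old vertices.

By induction, $\theta_e=h_i-h_j$ on every edge $e=(i,j)$, and $(\theta_e')$ is a circulation. The final graph has $2+\frac23(4^L-1)\le4^L$ vertices, and $\|\theta_e\|^2=\|\theta'_e\|^2=L$. If the ancestors of two distinct edges agree for exactly $l$ steps, then their inner product is $l\pm1$ in each of the two families. The two Gram matrices therefore differ by at most $2$ in every entry.

Multiply $h,\theta,\theta'$ by a number $\lambda>0$ with $1/L<\lambda^2<\eta/2$, so that the distortion is less than $\eta$. Take $w_i=(\epsilon\mathbf e_i,h_i)$, zero biases, and $y_e=N(\mathbf e_i+\mathbf e_j)$. The margin of $(y_e,\pm\theta_e)$ against the other endpoint of $e$ is $\lambda^2L/\sqrt{\lambda^2L+2\epsilon^2}$, which exceeds $1$ for small $\epsilon>0$. The margin against every other vertex tends to infinity with $N$. Lemma 5 completes the proof. ∎

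## A Appendix

### A.1 Proof of Lemma 1

Suppose that the conclusion fails. Then $\max_ag_a$ attains a minimum $\delta>0$. The convex set
$$\{y\in\mathbb R^N:\text{ there is } u \text{ with } y_a\ge g_a(u)\text{ for all } a\}$$
is disjoint from $(-\infty,\delta)^N$. A separating hyperplane gives a probability vector $c$ with $\sum_ac_ag_a\ge\delta$ everywhere. Since the $g_a$ are bounded below, this sum stays positive everywhere when a small positive number is added to each weight. This contradicts the hypothesis. ∎

### A.2 Proof of Lemma 6

We start from the mod 2 homology cover used in [1, 14]. Choose an integer $\Delta$ with $\Delta/2>1+T\ln\Delta$. By [7], there is a finite $\Delta$-regular graph $G_0$ of girth greater than $T^2$. Fix one of its vertices $o$.

Let $V$ consist of those edge sets $y$ of $G_0$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$ for some vertex $v$. This vertex $v=v(y)$ is unique. Join $y$ to $y\triangle\{f\}$ for every edge $f$ of $G_0$ at $v(y)$. The result is a $\Delta$-regular subgraph of the cube $\{0,1\}^{E(G_0)}$.

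Two distinct edges in the same direction have endpoints $y\ne y'$ with $v(y)=v(y')$. The set $y\triangle y'$ is nonempty and has all degrees even, so it contains a cycle. Hence $H(y,y')>T^2$, and the two edges are at distance at least $T^2$.

Now repeatedly delete an edge $e$ with $\Pi_{ee}\ge1/T$, recomputing $\Pi$ each time. By Kirchhoff's theorem, $\Pi_{ee}$ is the fraction of maximal spanning forests that contain $e$. Initially there are at most $\Delta^{|V|}$ such forests, since a forest is determined by the parent edge of each non-root vertex.

Deleting a bridge leaves the number of forests unchanged, and this happens fewer than $|V|$ times. Every other deletion multiplies the number by $1-\Pi_{ee}\le e^{-1/T}$, and so happens at most $T|V|\ln\Delta$ times. Fewer than $\Delta|V|/2$ edges are deleted, so some remain when the process stops. At that point $|\Pi_{ef}|\le\sqrt{\Pi_{ee}\Pi_{ff}}<1/T$ for all $e,f$. ∎

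### A.3 Proof of Lemma 7

It suffices to bound $a^\top|\Pi|a$ for a unit vector $a$ with positive entries. Define a probability vector by $\nu_i=\frac12\sum_{e\ni i}a_e^2$, and let $N=\operatorname{diag}(\nu)$. For each vertex $v$, let
$$h_t^v=\exp(-tN^{-1}M^\top M)\,\mathbf e_v/\nu_v .$$
For $t>0$ this is a positive probability density with respect to $\nu$. With $B=MN^{-1/2}$,
$$
\Pi=2\int_0^\infty Be^{-2tB^\top B}B^\top dt=2\int_0^\infty\sum_v\nu_v(Mh_t^v)(Mh_t^v)^\top dt .
$$
Write $h=h_t^v$. For $x,y>0$ we have $(x-y)^2\le\frac{x+y}2(x-y)(\ln x-\ln y)$. The Cauchy–Schwarz inequality therefore gives
$$
\Big(\sum_ea_e|(Mh)_e|\Big)^2\le\Big(\sum_{e=(i,j)}a_e^2\,\frac{h_i+h_j}2\Big)\langle Mh,M\ln h\rangle=-\frac d{dt}\sum_i\nu_ih_i\ln h_i ,
$$
where we used that the first factor equals $\sum_i\nu_ih_i=1$. The right side integrates to $\ln(1/\nu_v)$ over $t>0$. Hence
$$a^\top|\Pi|a\le2\sum_v\nu_v\ln(1/\nu_v)\le2\ln k.\qquad∎$$
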